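\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\K}{\mathcal{K}}

\title{A SHORT PROOF OF THE SECOND CONDITION OF BACKWARD STABILITY FOR TBIRKA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The truncated bilinear iterative rational Krylov algorithm (TBIRKA)
reduces a bilinear dynamical system through its first $M$ transfer
functions. In the backward stability analysis of Choudhary and Ahuja,
inexact linear solves are represented by a perturbation $F$ of the state
matrix $A$. Their main theorem says that each transfer function then
changes by $\mathcal{O}(\|F\|_2)$ in the $H_2$-norm, provided that
$\|F\|_2<1$ and that $\kappa$, the $H_\infty$-norm of $(sI_n-A)^{-1}$, is
less than one.

We prove this theorem by multiplying out Neumann series and integrating.
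The proof has no induction and gives an explicit bound whenever
$\kappa\|F\|_2<1$. It also avoids a gap in the arXiv proof, where an
auxiliary function that can be unbounded is estimated in the
$H_\infty$-norm.
\end{abstract}

\section{Introduction}\label{sec:intro}
Model order reduction replaces a large dynamical system by a small one
with a similar response. For bilinear systems, two standard interpolatory
methods are the bilinear iterative rational Krylov algorithm (BIRKA) of
Benner and Breiten \cite{BB} and its truncated variant (TBIRKA) of Flagg
and Gugercin \cite{FG}. Both solve large linear systems at every step.
When this is done inexactly, one would like the output to be the exact
reduction of a nearby model.

Beattie, Gugercin and Wyatt \cite{BGW} established such a result for
linear dynamical systems. Choudhary and Ahuja studied BIRKA in
\cite{CA18} and TBIRKA in \cite{CA19}. Their framework has two conditions.
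The first asks that the inexact solves amount to a perturbation $F$ of the
model. The second asks that this perturbation move the model by only
$\mathcal{O}(\|F\|_2)$. The main theorem of \cite{CA19} is the second
condition for TBIRKA. Its proof isolates an auxiliary matrix function and
bounds it by an induction that takes several pages. We know of no other
proof for transfer functions of order two or more.\footnote{All numbering
and comments refer to the arXiv text of \cite{CA19}. We have not consulted
the journal article of the same title (IEEE Access, 2019).}

Here we prove that theorem, under the same hypotheses, by expanding all
the perturbed resolvents at once. The leading term of the expansion is the
unperturbed transfer function. The remaining terms are dominated by a
geometric series times a product of functions of one frequency each, and
such a product can be integrated directly.

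The ingredients are classical. The Neumann series already appears inside
the induction of \cite{CA19}, and the linear case of the theorem is
\cite[Theorem 4.3]{BGW}. Comparing a product of perturbed matrices with a
product of scalar bounds is a standard device of rounding error analysis
\cite[Chapter 3]{Higham}. Our contribution is to apply this device to the
whole transfer function at fixed frequencies, which removes the need for
both lemmas of \cite{CA19}.

Section~\ref{sec:background} states the theorem and describes the earlier
argument. Section~\ref{sec:proof} contains the new proof, and
Section~\ref{sec:conclusions} concludes. We use the following notation.
\begin{enumerate}
\item[a.] $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ is the
Frobenius norm, and $I_n$ is the $n\times n$ identity matrix.
\item[b.] As in \cite{CA19}, the $H_2$-norm of a matrix function $G$ of
$k$ variables is given by
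\[
\|G\|_{H_2}^2=\frac{1}{(2\pi)^k}\int_{\mathbb{R}^k}
\|G(i\omega_1,\ldots,i\omega_k)\|_F^2\,d\omega_1\cdots d\omega_k .
\]
\item[c.] Its $H_\infty$-norm is
$\|G\|_{H_\infty}=\sup_{\omega\in\mathbb{R}^k}
\|G(i\omega_1,\ldots,i\omega_k)\|_2$.
\end{enumerate}

\section{Background}\label{sec:background}
Consider the single input single output bilinear system
\[
\zeta:\qquad \dot x(t)=Ax(t)+Nx(t)u(t)+bu(t),\qquad y(t)=cx(t),
\]
with $A,N\in\mathbb{R}^{n\times n}$, $b\in\mathbb{R}^{n\times1}$ and
$c\in\mathbb{R}^{1\times n}$. Put $\K(s)=sI_n-A$. The transfer function of
order $k$ is
\begin{equation}\label{eq:H}
H_k(s_1,\ldots,s_k)=c\,\K^{-1}(s_k)\,N\K^{-1}(s_{k-1})\cdots
N\K^{-1}(s_1)\,b .
\end{equation}
TBIRKA works with the truncated system $\zeta^M=\{H_1,\ldots,H_M\}$.
Replacing $A$ by $A+F$, that is, $\K(s)$ by $\K(s)-F$, gives
$\widetilde H_k$, $\widetilde\zeta^M$ and $\widetilde\zeta$. The distance
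between the truncated systems is defined by
\begin{equation}\label{eq:dist}
\|\zeta^M-\widetilde\zeta^M\|_{H_2}^2
=\sum_{k=1}^M\|H_k-\widetilde H_k\|_{H_2}^2 ,
\end{equation}
and $M=\infty$ gives the distance between $\zeta$ and $\widetilde\zeta$
\cite{FG}.

The \emph{first condition} of backward stability is that inexact TBIRKA
applied to $\zeta$ return the same reduced model as exact TBIRKA applied
to $\widetilde\zeta$, for some $F$. It is the subject of
\cite[Theorem 5]{CA19} and plays no role below. The \emph{second
condition} is that
$\|\zeta^M-\widetilde\zeta^M\|_{H_2}=\mathcal{O}(\|F\|_2)$. The result to
be proved is the following.

\begin{theorem}[{\cite[Theorem 8]{CA19}}]\label{thm:CA}
Let $M\ge1$, $\|F\|_2<1$ and $\|\K^{-1}\|_{H_\infty}<1$. Then
\[
\|H_M-\widetilde H_M\|_{H_2}^2=\mathcal{O}(\|F\|_2^2),
\]
and TBIRKA satisfies the second condition of backward stability.
\end{theorem}

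In \cite{CA19}, Lemma~6 bounds the error by a multiple of
$\|U_M\|_{H_\infty}$ for an auxiliary function $U_M$, and Lemma~7 asserts
that $\|U_M\|_{H_\infty}=\mathcal{O}(\|F\|_2)$. However, the estimates for
$M\ge2$ contain the factor $\|\K\|_{H_\infty}$, which is infinite, and the
assertion itself can fail. For $M=2$ the function is
\[
U_2=\K(s_1)\Big(N-\big(I_n-F\K^{-1}(s_2)\big)^{-1}N
\big(I_n-\K^{-1}(s_1)F\big)^{-1}\Big).
\]
The choice $n=1$, $A=-2$, $N=1$, $F=f\in(0,1)$ meets the hypotheses, yet
\[
U_2(i\omega,0)=(i\omega+2)
\Big(1-\frac{2}{2-f}\cdot\frac{i\omega+2}{i\omega+2-f}\Big)
\]
is unbounded, because the second factor tends to $-f/(2-f)\neq0$ as
$\omega\to\infty$. The proof below never multiplies by $\K(s)$, so this
problem does not arise.

\section{Proving the Second Condition of Backward Stability}
\label{sec:proof}
We first bound the error at fixed frequencies (Lemma~\ref{lem:point}) and
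then integrate (Theorem~\ref{thm:main}). Set
\[
\kappa=\|\K^{-1}\|_{H_\infty},\qquad
\alpha=\|c\K^{-1}\|_{H_2}\|b\|_2,\qquad
\nu=\|N\K^{-1}\|_{H_2}.
\]
These numbers do not depend on $F$. We assume that $\kappa$ is finite,
that is, $A$ has no eigenvalue on the imaginary axis; this is implied by
the hypotheses of Theorem~\ref{thm:CA}. Then $\K^{-1}(i\omega)$ is
continuous in $\omega$ and is $\mathcal{O}(1/|\omega|)$ at infinity, so
$\alpha$ and $\nu$ are finite too.

\begin{lemma}\label{lem:point}
Let $\theta=\kappa\|F\|_2<1$, $k\ge1$ and
$\omega_1,\ldots,\omega_k\in\mathbb{R}$, and write
$R_j=\K^{-1}(i\omega_j)$. Then $\widetilde H_k$ is defined at
$(i\omega_1,\ldots,i\omega_k)$, and at this point
\begin{equation}\label{eq:point}
|H_k-\widetilde H_k|\le\big((1-\theta)^{-k}-1\big)\,P,
\qquad
P=\|cR_k\|_2\,\|b\|_2\prod_{j=1}^{k-1}\|NR_j\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\K(i\omega_j)-F=(I_n-FR_j)\K(i\omega_j)$ and
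$\|FR_j\|_2\le\theta<1$. By the Neumann series, this matrix is invertible
with inverse $\sum_{p\ge0}R_j(FR_j)^p$. Multiplying out these $k$
absolutely convergent series gives
\[
\widetilde H_k=\sum_{p_1,\ldots,p_k\ge0}
cR_k(FR_k)^{p_k}\;NR_{k-1}(FR_{k-1})^{p_{k-1}}\cdots
NR_1(FR_1)^{p_1}\;b .
\]
The term with $p_1=\cdots=p_k=0$ is $H_k$. The general term has modulus at
most $\theta^{p_1+\cdots+p_k}P$, and the sum of $\theta^{p_1+\cdots+p_k}$
over all nonzero $(p_1,\ldots,p_k)$ is $(1-\theta)^{-k}-1$.
\end{proof}

\begin{theorem}\label{thm:main}
If $\theta=\kappa\|F\|_2<1$, then for every $k\ge1$,
\begin{equation}\label{eq:main}
\|H_k-\widetilde H_k\|_{H_2}\le
\big((1-\theta)^{-k}-1\big)\,\alpha\,\nu^{k-1}.
\end{equation}
In particular, if $\kappa<1$ and $\|F\|_2<1$, then with
$C_k=\big((1-\kappa)^{-k}-1\big)\alpha\nu^{k-1}$,
\begin{equation}\label{eq:lip}
\|H_k-\widetilde H_k\|_{H_2}\le C_k\|F\|_2,
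\qquad
\|\zeta^M-\widetilde\zeta^M\|_{H_2}\le
\Big(\sum_{k=1}^MC_k^2\Big)^{1/2}\|F\|_2 .
\end{equation}
Hence Theorem~\ref{thm:CA} holds.
\end{theorem}

\begin{proof}
Square \eqref{eq:point} and integrate over $\mathbb{R}^k$. Each factor of
$P$ depends on at most one frequency, and $\|\cdot\|_2\le\|\cdot\|_F$.
Therefore $(2\pi)^{-k}\int P^2\le\alpha^2\nu^{2(k-1)}$, which gives
\eqref{eq:main}.

If $\kappa<1$, the function $t\mapsto(1-\kappa t)^{-k}-1$ is convex on
$[0,1]$ and vanishes at $0$, so it is at most
$t\big((1-\kappa)^{-k}-1\big)$ there. Taking $t=\|F\|_2$ gives the first
bound in \eqref{eq:lip}, and \eqref{eq:dist} gives the second.
\end{proof}

This completes the proof of Theorem~\ref{thm:CA}. The rest of the section
records some by-products. First, under an extra smallness assumption, the
bounds can be summed over all orders. This covers the untruncated system
used by BIRKA.

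\begin{corollary}\label{cor:full}
If $\theta=\kappa\|F\|_2$ satisfies $\theta+\nu<1$, then for all
$1\le M\le\infty$,
\[
\|\zeta^M-\widetilde\zeta^M\|_{H_2}\le
\frac{\alpha\,\kappa\,\|F\|_2}{(1-\nu)(1-\nu-\theta)} .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:dist} and \eqref{eq:main}, the left side is at most
\[
\sum_{k\ge1}\|H_k-\widetilde H_k\|_{H_2}
\le\alpha\sum_{k\ge1}\big((1-\theta)^{-k}-1\big)\nu^{k-1}
=\frac{\alpha}{1-\theta-\nu}-\frac{\alpha}{1-\nu}. \qedhere
\]
\end{proof}

Second, the proof extends to several inputs and outputs. For a system with
matrices $A,N_1,\ldots,N_m,B,C$, the transfer function of order $k$ at
$(i\omega_1,\ldots,i\omega_k)$ consists of the blocks
$CR_kN_{l_{k-1}}R_{k-1}\cdots N_{l_1}R_1B$ with
$1\le l_1,\ldots,l_{k-1}\le m$ \cite[(2.3)]{FG}. Since
$\|XY\|_F\le\|X\|_F\|Y\|_2$, the proof of Lemma~\ref{lem:point} bounds the
Frobenius norm of the error in each block, now with
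$P=\|CR_k\|_F\|B\|_2\prod_{j<k}\|N_{l_j}R_j\|_2$. Adding the squares and
integrating shows that Theorem~\ref{thm:main} and
Corollary~\ref{cor:full} hold with
\[
\alpha=\|C\K^{-1}\|_{H_2}\|B\|_2,\qquad
\nu^2=\sum_{l=1}^m\|N_l\K^{-1}\|_{H_2}^2 .
\]

Third, a scalar example shows how much room \eqref{eq:main} leaves. Take
$n=1$, $A=-a$, $N=b=c=1$ and $F=f$ with $0<f<a$. Then $\theta=f/a$ and
$\alpha=\nu=(2a)^{-1/2}$. For $x,y>0$ we have
$\frac{1}{2\pi}\int_{\mathbb{R}}(x+i\omega)^{-1}(y-i\omega)^{-1}d\omega
=(x+y)^{-1}$, and so
\[
\|H_k-\widetilde H_k\|_{H_2}^2
=(2a)^{-k}-2(2a-f)^{-k}+(2a-2f)^{-k}.
\]
This second difference of $x^{-k}$ equals $k(k+1)f^2\xi^{-k-2}$ for some
$\xi\in(2a-2f,2a)$. Hence
$\|H_k-\widetilde H_k\|_{H_2}\ge\frac12k\theta\,\alpha\nu^{k-1}$, while the
right side of \eqref{eq:main} is
$\big(k\theta+\mathcal{O}(\theta^2)\big)\alpha\nu^{k-1}$ for fixed $k$.
To first order in $\theta$, the bound is therefore attained within a factor
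of two. The error also tends to infinity as $f\to a$, so the threshold $1$
in the hypothesis $\theta<1$ cannot be raised.

\section{Conclusions \& Future Work}\label{sec:conclusions}
The second condition of backward stability for TBIRKA follows from one
series expansion and one integration. The hypotheses of \cite{CA19} give
the explicit constants in \eqref{eq:lip}, and the weaker hypothesis
$\kappa\|F\|_2<1$ is enough for the bound \eqref{eq:main}. The existence of
the perturbed inverses and the finiteness of the $H_2$-norms in
\eqref{eq:main} are proved along the way, so they need not be assumed.

We have treated $F$ as given. To turn \eqref{eq:main} into a stopping rule
for the linear solver, one must combine it with the first condition and
with a bound on $\|F\|_2$ in terms of the residuals, as is done for linear
systems in \cite{BGW}. That step lies outside this paper.

\end{document}
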